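# Multiple Access Channels with Partial Feedback: The Families of Capacity Regions That Can Occur, up to Scaling and Limits

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A $K$-user discrete memoryless multiple access channel (MAC) has one capacity region for each set of encoders that receive output feedback. We determine which families of $2^K$ regions occur, up to a common scale factor and limits, when the alphabets are finite but unrestricted in size. Three relations hold for every channel without states: links never hurt; links to encoders without messages are worthless if all other encoders have links; and single-user capacities do not depend on feedback. We prove that there are no others. Thus, for two users, either link alone can be almost useless while the two together almost double the sum capacity, which is the largest possible gain. For $K$ users, one link can multiply the sum capacity by almost $K$. The converse rests on a new single-letter outer bound for partial feedback, which also holds with strictly causal states. With independent private states known non-causally, only the first relation survives.**

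## I. Introduction

Gaarder and Wolf [1] discovered that feedback can enlarge the capacity region of a MAC. Cover and Leung [2] gave a general achievable region, which Willems [3] showed to be optimal for a class of channels. Carleial [4] and Willems and van der Meulen [5] found that a link to one encoder suffices to achieve it. The region is not always optimal, either with two links [6]–[8] or, on the Gaussian MAC, with one [9]. The cut-set bound and the dependence-balance bound [10] allow both links, so they cannot measure the loss from removing one. A related comparison, between perfect and independent feedback, is studied in [11].

Hajizadeh and Hodtani [12] considered full and partial feedback for state-dependent MACs. For constant states, the capacity formulas in their Theorems 2, 3 and 5 all become the Cover–Leung region, which would make the second link worthless. Their converses do not establish this, because the auxiliary variables need not have the required factorization. The underlying question is how the capacity regions for different sets of links are related.

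This paper contains three results.

1. We give a single-letter outer bound that exploits the absence of feedback at some encoders. It holds for every discrete memoryless MAC with strictly causal states or without states.

2. For MACs without states, we characterize the possible families of capacity regions, up to scaling and limits. In particular, the second link can be worth a factor arbitrarily close to two. The Cover–Leung region, and hence each of the three formulas of [12], can fall short by the same factor.

3. We give the corresponding characterization for independent private states known non-causally.

Our channels have very large alphabets, and we do not compute the capacity of an arbitrary given MAC.

The channels carry data only when the inputs pass a joint test. Gates of this kind appear in [13], with a random graph as the test, and in [14], with a nonlocal game. As in [6] and [8], feedback supplies correlation between inputs that are not yet known to the other encoders.

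For the converse, we run many copies of the encoders that have feedback against the same codewords of those that do not. This is related to the copy lemma [15] and to auxiliary receivers [16]. The new point is that the copies need only be *pairwise* independent. Two-point sampling [17] then lets many copies reveal little more than two copies do.

Section II fixes the model. Section III states and proves the results.

## II. Definitions

Write $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $X_A=(X_j)_{j\in A}$ and $X_{-j}=X_{[K]\setminus\{j\}}$. For $v\in\mathbb R^K$, the vector $v|_A$ is obtained by setting the coordinates outside $A$ to zero.

*Definition 1:* A state-dependent discrete memoryless MAC has finite alphabets and a transition law $W(y|x_1,\dots,x_K,s)$. The states are i.i.d. and independent of the messages $M_1,\dots,M_K$, which are independent and uniform. The decoder sees $Y^n$.

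Let $F\subseteq[K]$. At time $t$, encoder $j$ may use $M_j$, and it may also use $Y^{t-1}$ if $j\in F$. The encoders in $B=[K]\setminus F$ are called *blind*. We consider three classes of channels.

- *No states:* $S$ is constant.
- *Strictly causal states:* each encoder also sees a prescribed function of each past state. This includes the Slepian–Wolf-type states of [12].
- *Private non-causal states:* $S$ has $K$ independent components, and encoder $j$ knows the whole sequence of the $j$th component in advance.

The capacity region $\mathcal C_F$ is the closure of the set of rate vectors achievable with vanishing average error probability.

*Definition 2:* A *region* is a nonempty compact convex subset of $\mathbb R_+^K$ that is closed under decreasing coordinates. A family of regions $(\mathcal R_F)_{F\subseteq[K]}$ is *realizable* in a class of channels if there are channels $W_m$ in the class and numbers $\kappa_m>0$ such that

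$$\kappa_m^{-1}\,\mathcal C_F(W_m)\to\mathcal R_F\qquad\text{for every }F$$

in Hausdorff distance.

*Definition 3:* Fix $F$ and $r\ge2$. Write $\mathbf x_F=(x_F^{(1)},\dots,x_F^{(r)})$ and $\mathbf y=(y^{(1)},\dots,y^{(r)})$. A *coupling of order $r$* is a channel $V(\mathbf y|\mathbf x_F,x_B,s)$ whose marginal on any two distinct copies $\lambda,\lambda'$ is, for all inputs,

$$W(y^{(\lambda)}|x_F^{(\lambda)},x_B,s)\,W(y^{(\lambda')}|x_F^{(\lambda')},x_B,s).$$

We use one standard coding fact [18, Ch. 4]. Suppose a discrete memoryless MAC without feedback has independent inputs $U_j$ and output $Z$. Then random codes with i.i.d. letters and rates $R_j<I(U_j;Z)$ have vanishing average error probability.

## III. Main Results

Fix $F$, $r$, and a coupling $V_j$ of order $r$ for each $j\in B$. An element of $\mathcal P_F$ consists of a law of finite-valued variables $(Q,T,X_{[K]})$ and, for each $j\in B$, a conditional law of $\mathbf X_F$ given $T$. These must satisfy:

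- (a) $Q$ and $X_B$ are functions of $T$, and the inputs $X_j$, $j\in B$, are independent given $Q$.
- (b) Given $T$, the copies $X_F^{(\lambda)}$ are pairwise independent, and each is distributed as $X_F$.

Let $S$ be independent of these variables, and generate $Y$ through $W$. For $P\in\mathcal P_F$, define $\mathcal O_F(P)$ as the set of rate vectors satisfying

$$R_i\le I(X_i;Y\mid X_{-i},S,T),\qquad i\in F,\tag{1}$$

$$R_j\le I(X_j;\mathbf Y\mid \mathbf X_F,X_{B\setminus\{j\}},S,Q),\qquad j\in B.\tag{2}$$

In (2), $\mathbf X_F$ has the law assigned to $j$, and $\mathbf Y$ is generated through $V_j$.

***Theorem 1:*** For a MAC with strictly causal states or without states, and for every choice of couplings,

$$\mathcal C_F\subseteq cl\Big(\bigcup_{P\in\mathcal P_F}\mathcal O_F(P)\Big).$$

***Remark 1.1:*** Blindness is used because one codeword must serve $r$ copies that have different outputs. The bound is useful when the inputs $\mathbf X_F$ together nearly determine $X_j$, although no single copy does.

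***Proof:*** Take codes with vanishing error probability. Put $Q_t=(t,S^{t-1})$ and $T_t=(Q_t,M_B)$. These satisfy (a).

Let $i\in F$. The state $S_t$ is independent of the messages and the past, so Fano's inequality gives

$$
\begin{aligned}
nR_i-o(n)&\le I(M_i;Y^n,S^n\mid M_{-i})\\
&=\sum_t I(M_i;Y_t\mid M_{-i},Y^{t-1},S^t)\\
&\le\sum_t I(X_{i,t};Y_t\mid X_{-i,t},S_t,T_t).
\end{aligned}
$$

The last step holds because the conditioning determines $(X_{-i,t},S_t,T_t)$ and the channel is memoryless.

Now let $j\in B$. Draw $M_B$ and $S^n$ once, and draw $r$ independent message tuples $M_F^{(\lambda)}$. Run the blind encoders once. Run $r$ copies of the encoders in $F$, giving copy $\lambda$ the feedback $Y^{(\lambda)}$, and generate the outputs through $V_j$.

Given the whole past and the current state, the next outputs of any two copies have the product law of Definition 3. That law does not involve the other copies. By induction on time, any two copies are independent given $(M_B,S^n)$, and each has the conditional law of the original system. The inputs at time $t$ do not depend on present or future states, so (b) holds for $T_t$.

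The message $M_j$ can be decoded from any one copy. Hence

$$
\begin{aligned}
nR_j-o(n)&\le I(M_j;\mathbf Y^n,S^n\mid\mathbf M_F,M_{B\setminus\{j\}})\\
&=\sum_t I(M_j;\mathbf Y_t\mid\mathbf M_F,M_{B\setminus\{j\}},\mathbf Y^{t-1},S^t)\\
&\le\sum_t I(X_{j,t};\mathbf Y_t\mid\mathbf X_{F,t},X_{B\setminus\{j\},t},S_t,Q_t).
\end{aligned}
$$

Choosing $t$ uniformly at random completes the proof. ∎

We now state the main result.

***Theorem 2:*** A family of regions $(\mathcal R_F)$ is realizable by $K$-user MACs without states if and only if:

- (i) $\mathcal R_F\subseteq\mathcal R_{F'}$ whenever $F\subseteq F'$;
- (ii) $v|_F\in\mathcal R_F$ for every $v\in\mathcal R_{[K]}$ and every $F$;
- (iii) $v|_{\{j\}}\in\mathcal R_\emptyset$ for every $v\in\mathcal R_{[K]}$ and every $j$.

For $K=2$, the channels can be chosen so that their scaled Cover–Leung regions tend to $\mathcal R_\emptyset$.

***Remark 2.1:*** For $K=2$, condition (ii) follows from (i) and (iii). So any four regions with the obvious inclusions and common axis intercepts are realizable.

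Let $\triangle=\{R\ge0:R_1+R_2\le1\}$ and $\square=[0,1]^2$, and list the regions in the order $F=\emptyset,\{1\},\{2\},\{1,2\}$.

- The family $(\triangle,\triangle,\triangle,\square)$ gives channels on which either link alone gains almost nothing, while both together almost double the sum capacity.
- The family $(\triangle,\square,\triangle,\square)$ gives channels on which the link to encoder 1 almost doubles the Cover–Leung sum rate, while the link to encoder 2 gains almost nothing.

By (iii), feedback never multiplies the sum capacity by more than $K$. Both factors are therefore the best possible.

***Remark 2.2:*** Let $\mathcal U$ be any nonempty family of nonempty subsets of $[K]$ that is closed under taking supersets. Put $\mathcal R_F=[0,1]^K$ for $F\in\mathcal U$, and otherwise put

$$\mathcal R_F=\Big\{R\ge0:\ \max_{i\in F}R_i+\sum_{j\notin F}R_j\le1\Big\},$$

where an empty maximum is zero. Conditions (i)–(iii) hold. In the limit, feedback to $F$ multiplies the sum capacity by $K$ if $F\in\mathcal U$, and by $\max(1,|F|)$ otherwise. Given that $\mathcal R_{[K]}$ is the cube, (ii) and (iii) permit nothing smaller. In particular, a single link can yield the full factor $K$.

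***Proof of necessity:*** The three conditions are preserved by scaling and limits, so it suffices to prove them for capacity regions. Condition (i) is clear. By (1) with $F=[K]$,

$$R_j\le\max_{x_{-j}}\max_{P_{X_j}}I(X_j;Y\mid X_{-j}=x_{-j}).$$

User $j$ achieves this rate alone without feedback, which proves (iii).

For (ii), take a full-feedback code of length $n$ and error probability at most $\epsilon$ in which each encoder in $B$ has only one message. Then $X_{B,t}$ is a function of $Y^{t-1}$. Let $q_t$ be its law.

Use this code $n'$ times, with random outer codes whose letters are i.i.d. uniform inner messages. By Fano's inequality and the coding fact, outer rates below $(1-\epsilon)nR_i-1$, $i\in F$, have vanishing error probability as $n'\to\infty$.

To remove the links to $B$, fix $\eta>0$ and run the $n'$ inner codes in $n$ stages, one symbol of each per stage. In stage $t$, the blind encoders follow a fixed schedule that sends each tuple $x_B$ exactly $\lceil n'(q_t(x_B)+\eta)\rceil$ times. The receiver and the encoders in $F$ know all past outputs. They can therefore agree on an assignment of each inner code to a slot carrying the tuple that it needs. Unused slots are ignored.

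Until some stage has too few slots, this system has the same law as the full-feedback one. In the latter, averaged over the outer codes, the $n'$ inner runs are i.i.d. A shortage thus has vanishing probability by the law of large numbers. The total length is at most $nn'(1+\eta|\mathcal X_B|)+n|\mathcal X_B|$. Letting $n'\to\infty$, then $\eta\to0$, and finally $n\to\infty$ with $\epsilon\to0$ proves (ii).

***Proof of sufficiency:*** Scale the family so that $\mathcal R_{[K]}\subseteq[0,1]^K$. Choose integers $d\ge K$ and $\ell\ge1$, and put

$$h=2d^2+1,\qquad k=d\ell,\qquad N=d^2\ell.$$

Let $p$ be the smallest prime with $p\ge8hd^2$. Write $\mathbb F=\mathbb F_p$ and $\mathcal A=\mathbb F^N$, and call the elements of $\mathcal A$ *words*. Rates and entropies in this proof use base $p$. The scale factor will be $k$, and we will let $\ell\to\infty$ and then $d\to\infty$.

Call a function $\phi:\mathcal A^2\to\mathbb F^\ell$ *good* if it is not constant on any $h\times h$ rectangle. Since $2N=\ell(h-1)$, a uniformly random function fails to be good with probability at most

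$$p^{2Nh}\,p^{-\ell(h^2-1)}\le p^{-\ell}.\tag{3}$$

Fix matrices $L_a\in\mathbb F^{\ell\times N}$, $a\in\mathcal A$, such that for any $h$ distinct indices the common kernel has dimension less than $h$. To see that they exist, draw them independently and uniformly. The probability that $h$ given matrices annihilate $h$ given linearly independent vectors is $p^{-\ell h^2}$. There are at most $p^{2Nh}<p^{\ell h^2}$ choices of indices and vectors.

Call a relation $\Gamma\subseteq\mathcal A^2$ *thin* if, for any distinct $a_1,\dots,a_h$, at most $p^h$ words $b$ satisfy $(a_1,b),\dots,(a_h,b)\in\Gamma$. The following relations are thin:

$$\{(a,b):\phi(a,b)=c\}\ \text{ for good }\phi,\qquad\{(a,b):L_ab=e\}.\tag{4}$$

***Channel Construction:*** For each $\tau\subseteq[K]$, choose a finite $1/d$-net of $\mathcal R_\tau$. A *mode* is a pair $(\tau,v)$ with $v$ in that net. Put $k_j=\lfloor kv_j\rfloor$.

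The input of user $j$ consists of:

- a mode and a word $a_j$;
- a *table* $(\phi_{il},c_{il})_{i<l}$, with $\phi_{il}:\mathcal A^2\to\mathbb F^\ell$ and $c_{il}\in\mathbb F^\ell$;
- *checks* $e_i\in\mathbb F^\ell$, $i\ne j$.

For $i>l$, we write $\phi_{il}(a,b)=\phi_{li}(b,a)$ and $c_{il}=c_{li}$, and similarly for $\Phi_{il}$ below.

The gate is *open*, written $O=1$, if all users name the same mode $(\tau,v)$ and both of the following hold. Otherwise $O=0$.

1. If $\tau\ne\emptyset$, all users in $\tau$ submit the same table, its functions are good, and $\phi_{il}(a_i,a_l)=c_{il}$ for all $i<l$.
2. If $\tau=\{u\}$, the checks of user $u$ satisfy $L_{a_i}a_u=e_i$ for all $i\ne u$.

The second test is needed because a user who alone supplies the table could tailor it to its own word.

At every use, the channel draws independently and uniformly:

- functions $\Phi_{il}:\mathcal A^2\to\mathbb F^\ell$, $i<l$;
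- affine maps $\pi_j:\mathcal A\to\mathcal A$, $j\in[K]$;
- matrices $G_j\in\mathbb F^{k\times N}$, $j\in[K]$.

The output consists of all these objects, the bit $O$, and the *hash values*

$$\Phi_{il}(a_i,a_l)\quad(i<l),\qquad L_{a_i}\pi_u(a_u)\quad(i\ne u).\tag{5}$$

If $O=1$, the output also contains, for each $j$, the *data* $D_j$, defined as the first $k_j$ coordinates of $G_ja_j$. This is a discrete memoryless MAC without states.

***Achievability:*** Fix a mode $(\tau,v)$ with $\tau\subseteq F$. All users name it throughout.

***Codebook Generation:*** Each user draws a random outer code whose letters $U_j$ are i.i.d. uniform on $\mathcal A$. Each letter occupies $d+2$ channel uses.

***Encoding:*** In the first use, user $j$ sends the word $U_j$. If $\tau=\{u\}$, user $u$ then replaces its word by $\pi_u(U_u)$ and takes the values $L_{a_i}\pi_u(U_u)$ as its checks. It reads these from the feedback.

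In the second use, everyone sends the current word. The users in $\tau$ take the functions $\Phi_{il}$ of this use and their hash values as their table.

In the remaining $d$ uses, everyone repeats the current word, together with these tables and checks. All unspecified input components are fixed arbitrarily.

***Decoding:*** The $d+2$ uses form a memoryless MAC with inputs $U_j$, and we apply the coding fact to it.

The functions drawn in the second use are all good with probability at least $1-K^2p^{-\ell}$, by (3). This event is independent of the letters, the affine maps and the matrices $G_j$. When it occurs, the last $d$ gates are open. The receiver then sees a known affine function of each $U_j$. Its linear part is a uniform $dk_j\times N$ matrix, multiplied by the linear part of $\pi_j$ if $\tau=\{j\}$.

A uniform matrix with $N$ columns and at most $N$ rows has, on average, at most two vectors in its left kernel. By Jensen's inequality, its expected rank deficiency is at most one. The expected rank of the linear part is therefore at least $dk_j-2$. For large $\ell$, it follows that $\mathcal C_F$ contains a vector with

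$$R_j\ge(1-K^2p^{-\ell})\,\frac{dk_j-2}{d+2},\qquad j\in[K].\tag{6}$$

After division by $k$, the right side tends to $\frac d{d+2}v_j$ as $\ell\to\infty$.

***Converse:*** Fix $F$. Regard $S=(G_1,\dots,G_K)$ as a state about which the encoders receive no side information. We apply Theorem 1 with $r=p$, indexing the copies by $\lambda\in\mathbb F$. Write $A_j$ for the word in $X_j$.

Below, $\gamma$ denotes constants that depend only on $K$ and $d$. We show that for every $P\in\mathcal P_F$ there is $\bar w\in\mathcal R_F$ such that the bound (1) or (2) on each $R_j$ is at most

$$k\bar w_j+(K^2+1)\frac kd+7K\ell+\gamma.\tag{7}$$

*Step 1: The couplings.* Fix $j\in B$. Let $\Omega$ be the vector space of tuples $\omega=((\Phi_{il}),(\pi_i))$. Let $\Xi$ be the vector space of tuples

$$\xi=\big((f_i)_{i\ne j},(z_i)_{i\ne j},\psi\big),$$

where $f_i:\mathcal A\to\mathbb F^\ell$ is any function, $z_i\in\mathcal A$, and $\psi:\mathcal A\to\mathbb F^{K\ell}$ is affine.

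Given the words $a_{-j}$, choose a matrix $J\in\mathbb F^{K\ell\times N}$ of rank $K\ell$ whose row space contains the rows of all $L_{a_i}$, $i\ne j$. Define a linear map $\rho:\Omega\to\Xi$ by

$$f_i=\Phi_{ij}(a_i,\cdot),\qquad z_i=\pi_i(a_i),\qquad\psi=J\pi_j.$$

It is surjective, since these components come from different components of $\omega$ and each can take any value. The hash values involving $a_j$ are determined by $a_{-j}$ and $\mathrm{ev}(\rho(\omega))$, where

$$\mathrm{ev}(\xi)=\big((f_i(a_j))_{i\ne j},\,(L_{a_j}z_i)_{i\ne j},\,\psi(a_j)\big).$$

The map $\mathrm{ev}$ is linear, has at most $3K\ell$ coordinates, and does not depend on $a_{-j}$.

Let $\rho_\lambda$ be the map $\rho$ for the words of copy $\lambda$. Draw $\xi,\xi'$ independently and uniformly from $\Xi$. For each $\lambda$, draw $\omega^{(\lambda)}$ independently and uniformly subject to

$$\rho_\lambda(\omega^{(\lambda)})=\xi+\lambda\xi',$$

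and use it with $S$ to form the output of copy $\lambda$.

Any two of the vectors $\xi+\lambda\xi'$ are independent and uniform. Hence so are any two of the $\omega^{(\lambda)}$, and this defines a coupling $V_j$. The $\omega^{(\lambda)}$ are generated without using $X_j$. Moreover, given the other inputs, the hash values involving $a_j$ in *all* copies are determined by the at most $6K\ell$ symbols $\mathrm{ev}(\xi),\mathrm{ev}(\xi')$.

*Step 2: Reduction to lists.* For any user $j$, let $Z_j$ consist of the conditioning variables in its bound, together with the gate bit if $j\in F$, or all $p$ gate bits if $j\in B$. Say that $D_j$ is *shown* if at least one of these gates is open. In that case $Z_j$ determines the mode, since it contains another user's input, and all open copies show the same $D_j$.

Let $\mathcal L_j$ be a list of at most $p^{\ell+\gamma}$ words determined by $Z_j$. Define

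$$E_j=\{D_j\text{ is shown and }A_j\notin\mathcal L_j\}.$$

Given the conditioning in (1) or (2), the tuples $\omega$ are independent of $X_j$. Once they are known, the rest of the output is specified by:

- at most $6K\ell$ symbols for the hash values involving $A_j$;
- at most $p$ gate bits and the indicator of $E_j$;
- if $D_j$ is shown, its $k_j$ symbols when $E_j$ occurs, and the position of $A_j$ in $\mathcal L_j$ otherwise.

The bound on $R_j$ is therefore at most

$$7K\ell+\gamma+k\,\mathbb E[v_j1_{E_j}].\tag{8}$$

If $B=\emptyset$, empty lists give (7) with $\bar w=\mathbb E[Ov]\in\mathcal R_{[K]}$. Assume from now on that $B\ne\emptyset$.

*Step 3: Classifying $T$.* Recall that $T$ determines $X_B$. Call $T$ *dead* if no choice of $x_F$ opens the gate. Otherwise the blind users name a common mode $(\tau,v)$. Call $T$ *allowed* if $\tau\subseteq F$, and *blocked* if not.

For blocked $T$, let $u$ be the smallest member of $\tau\cap B$. For $j\in B$ and $i\notin\{j,u\}$, use the input of $u$ to define

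$$\Gamma_{ij}=\begin{cases}\{(a,b):L_ab=e_i\},&\tau=\{j\},\\ \{(a,b):\phi_{ij}(a,b)=c_{ij}\},&\text{otherwise.}\end{cases}$$

This relation is determined by $T$, so it is the same in every copy. It is thin by (4), because $T$ is not dead. It contains $(A_i,A_j)$ for blind $i$. For $i\in F$, it contains $(A_i^{(\lambda)},A_j)$ whenever copy $\lambda$ is open.

Put $\delta=1/d$ and $\theta=\delta/p^2$. Let $\mu_i$ be the law of $A_i$ given $T$ if $i\in F$, and given $Q$ if $i\in B$. Let $\Lambda_i=\{a:\mu_i(a)\ge\theta\}$, so that $|\Lambda_i|\le1/\theta$.

Call a blocked $T$ *spread* if, for some $i\in F$,

$$\alpha:=\Pr(O=1,\ A_i\notin\Lambda_i\mid T)\ge\delta.$$

**Claim 1.** Given a spread $T$, with probability at least $1-\delta$ the open copies contain at least $h$ distinct words of this user $i$.

By (b), the number of open copies with $A_i^{(\lambda)}\notin\Lambda_i$ has mean $p\alpha\ge2h$ and variance at most $p\alpha$. By Chebyshev's inequality, it is less than $h$ with probability at most $4/(p\alpha)\le\delta/2$. Again by (b), the probability that some two copies share a word outside $\Lambda_i$ is at most $p^2\theta/2=\delta/2$. This proves the claim.

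For blind $i$ and a relation $\Gamma$, define

$$\Pi_i(\Gamma)=\big\{b:\ \mu_i(\{a\notin\Lambda_i:(a,b)\in\Gamma\})\ge\delta\big\}.$$

If $\Gamma$ is thin, the counting argument of [19] gives

$$|\Pi_i(\Gamma)|\le p^h(2/\delta)^h.\tag{9}$$

Indeed, draw $h$ words independently from $\mu_i$. For each $b\in\Pi_i(\Gamma)$, they are distinct and all related to $b$ with probability at least $(\delta-h\theta)^h\ge(\delta/2)^h$. By thinness, this happens for at most $p^h$ words $b$ at once.

For blocked $T$, call a blind user $j$ *free* if

$$A_j\notin\Lambda_j\cup\bigcup_{i\in B\setminus\{j,u\}}\Pi_i(\Gamma_{ij}).$$

Whether $j$ is free is determined by $T$.

**Claim 2.** The probability that $T$ is blocked and has at least two free users is at most $K^2\delta$.

Of two free users, at least one differs from $u$. Call it $i$ and call the other $j$. Fix the ordered pair $(i,j)$ and condition on $Q$ and $X_{B\setminus\{i\}}$. This fixes $A_j$ and the mode named by $j$. It therefore fixes $u$ and, when $u\ne i$, the relation $\Gamma_{ij}$. By (a), $A_i$ still has law $\mu_i$. The event in question requires

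$$A_j\notin\Pi_i(\Gamma_{ij}),\qquad A_i\notin\Lambda_i,\qquad(A_i,A_j)\in\Gamma_{ij}.$$

By the definition of $\Pi_i$, its conditional probability is less than $\delta$. Summing over pairs proves the claim.

Now define

$$w(T)=\begin{cases}
v,&T\text{ allowed},\\
v|_F,&T\text{ blocked and spread},\\
v|_{\{j\}},&T\text{ blocked, not spread, and }j\text{ the only free user},\\
0,&\text{otherwise.}
\end{cases}$$

The first three values lie in $\mathcal R_F$ by conditions (i)–(iii). By convexity, $\bar w=\mathbb E\,w(T)\in\mathcal R_F$.

*Step 4: The lists.* For $i\in F$, take $\mathcal L_i=\Lambda_i$. If $T$ is dead, $E_i$ cannot occur. If $T$ is allowed or spread, then $w_i(T)=v_i$. In the remaining case, $\Pr(E_i\mid T)<\delta$. Thus

$$\mathbb E[v_i1_{E_i}]\le\bar w_i+\delta.\tag{10}$$

For $j\in B$, take $\mathcal L_j$ to be empty unless some copy is open and its mode has $\tau\not\subseteq F$. In that case $Z_j$ determines $u$, and it determines at most $p^\ell$ thin *candidates* for each $\Gamma_{ij}$, one of which is correct:

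- If $\tau\ne\{j\}$, read the table from a member of $\tau\setminus\{j\}$ in an open copy. This gives $\Gamma_{ij}$ itself.
- If $\tau=\{j\}$, take one candidate for each possible value of $e_i$.

Let $\mathcal L_j$ contain:

1. the set $\Lambda_j$;
2. the sets $\Pi_i(\Gamma)$, for every $i\in B\setminus\{j,u\}$ and every candidate $\Gamma$ for $\Gamma_{ij}$;
3. for every $i\in F$ with at least $h$ distinct words in open copies, and every candidate $\Gamma$ for $\Gamma_{ij}$, all $b$ that are $\Gamma$-related to each of those words.

This list is determined by $Z_j$. By (9) and thinness, its size is at most $1/\theta+Kp^{\ell+h}(2/\delta)^h\le p^{\ell+\gamma}$.

If $T$ is dead, $E_j$ cannot occur. If $T$ is allowed, $w_j(T)=v_j$. If $T$ is spread, Claim 1 and item 3 give $\Pr(E_j\mid T)\le\delta$. In the remaining case, items 1 and 2 show that $E_j$ requires $j$ to be free. Then either $w_j(T)=v_j$ or there are two free users. By Claim 2,

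$$\mathbb E[v_j1_{E_j}]\le\bar w_j+(K^2+1)\delta.\tag{11}$$

Substituting (10) and (11) into (8) proves (7).

*Step 5: The limit.* By (7), every point of $k^{-1}\mathcal C_F$ is within $(K^2+7K+1)/d+\gamma/k$ of $\mathcal R_F$ in each coordinate. By (6), applied to the net of $\mathcal R_F$, every point of $\mathcal R_F$ is within $3/d+o(1)$ of $k^{-1}\mathcal C_F$ as $\ell\to\infty$. Taking $\ell$ large for each $d$ and letting $d\to\infty$ proves realizability.

Finally, let $K=2$. The Cover–Leung region contains $\mathcal C_\emptyset$. Its points satisfy $R_1\le I(X_1;Y|X_2,U)$ and $R_2\le I(X_2;Y|X_1,U)$ for inputs that are independent given $U$. These quantities are at most the right sides of (2) for $F=\emptyset$, $Q=U$ and $T=(U,X_1,X_2)$. So (7) applies, and the scaled Cover–Leung region tends to $\mathcal R_\emptyset$. ∎

Non-causal states remove conditions (ii) and (iii), and the construction becomes much simpler.

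***Theorem 3:*** A family of regions is realizable by $K$-user MACs with private non-causal states if and only if it satisfies (i).

***Remark 3.1:*** In this class, removing any one of the $K$ links can reduce the sum capacity by an arbitrarily large factor.

***Proof:*** Necessity is clear. For sufficiency, scale the family and choose modes as above. Measure rates in bits and put $k=\ell^2$.

Let the state components $S_1,\dots,S_K$ be independent and uniform on $\{0,1\}^\ell$, with indices read cyclically. Each user sends a mode, $k$ data bits, an $\ell$-bit announcement and an $\ell$-bit guess. The gate opens if all users name the same mode $(\tau,v)$ and every $u\in\tau$ guesses the current value of $S_{u+1}$. The output contains the announcements and the gate bit. If the gate is open, it also contains the first $\lfloor kv_j\rfloor$ data bits of each user $j$.

***Achievability:*** Let $\tau\subseteq F$. Each user announces its next state, and each $u\in\tau$ reads its next guess from the feedback. The gate is open from the second use on, so the rates $\lfloor kv_j\rfloor$ are achievable.

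***Converse:*** The variables $(M_{-j},S^n,Y^{t-1})$ determine $X_{-j,t}$. Fano's inequality gives

$$nR_j-o(n)\le I(M_j;Y^n\mid M_{-j},S^n)\le\sum_tH(Y_t\mid X_{-j,t})\le n\big(\ell+1+k\,\mathbb E[Ov_j]\big),$$

where the expectation also averages over time.

A blind user $u$ sees only its own message and states, so it guesses $S_{u+1}$ correctly with probability $2^{-\ell}$. The gate therefore opens with $\tau\not\subseteq F$ with probability at most $K2^{-\ell}$. By (i) and convexity, $\mathbb E[Ov1\{\tau\subseteq F\}]\in\mathcal R_F$. Hence every point of $k^{-1}\mathcal C_F$ is within $K2^{-\ell}+(\ell+1)/\ell^2$ of $\mathcal R_F$ in each coordinate. Letting $\ell$ and $d$ grow completes the proof. ∎

## Conclusion

Up to scaling and limits, conditions (i)–(iii) are the only relations among the capacity regions of a discrete memoryless MAC without states under different sets of feedback links. With private non-causal states, only (i) remains. Although one link achieves the Cover–Leung region, the second link can account for almost the whole of a twofold feedback gain. The outer bound of Theorem 1 detects this. The corresponding characterization for causal and strictly causal states is left open.

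## References

[1] N. T. Gaarder and J. K. Wolf, "The capacity region of a multiple-access discrete memoryless channel can increase with feedback," *IEEE Trans. Inform. Theory*, vol. 21, 1975.

[2] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inform. Theory*, vol. 27, 1981.

[3] F. M. J. Willems, "The feedback capacity region of a class of discrete memoryless multiple access channels," *IEEE Trans. Inform. Theory*, vol. 28, 1982.

[4] A. B. Carleial, "Multiple-access channels with different generalized feedback signals," *IEEE Trans. Inform. Theory*, vol. 28, 1982.

[5] F. M. J. Willems and E. C. van der Meulen, "Partial feedback for the discrete memoryless multiple access channel," *IEEE Trans. Inform. Theory*, vol. 29, 1983.

[6] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inform. Theory*, vol. 30, 1984.

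[7] S. I. Bross and A. Lapidoth, "An improved achievable region for the discrete memoryless two-user multiple-access channel with noiseless feedback," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[8] R. Venkataramanan and S. S. Pradhan, "A new achievable rate region for the multiple-access channel with noiseless feedback," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[9] A. Lapidoth and M. Wigger, "On the AWGN MAC with imperfect feedback," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[10] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inform. Theory*, vol. 35, 1989.

[11] O. Kosut, M. Effros, and M. Langberg, "Perfect vs. independent feedback in the multiple-access channel," arXiv:2305.06340, 2023.

[12] S. Hajizadeh and G. A. Hodtani, "State-dependent multiple access channels with feedback," arXiv:1212.3550, 2012.

[13] P. Noorzad, M. Effros, M. Langberg, and T. Ho, "On the power of cooperation: Can a little help a lot?" in *Proc. IEEE Int. Symp. Inform. Theory*, 2014.

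[14] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," arXiv:1909.02479, 2019.

[15] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[16] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inform. Theory*, vol. 68, 2022.

[17] B. Chor and O. Goldreich, "On the power of two-point based sampling," *J. Complexity*, vol. 5, 1989.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[19] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.
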